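# Elementary Proofs of the Discrimination Rates in Nonparametric Composite Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Bucci, Liang, Chen and Varshney showed that nearest-neighbor tests based on the maximum mean discrepancy (MMD) and the Kolmogorov-Smirnov (KS) distance can distinguish exponentially many clusters of unknown distributions. Their proofs rest on McDiarmid's inequality and on the Dvoretzky-Kiefer-Wolfowitz-Massart inequality. We give short proofs that quote no concentration inequality. The MMD bound follows from one averaging identity and the convexity of the exponential function. The KS bound follows from reflecting a lattice path and comparing distribution functions at a single point. The resulting rates are larger than the original ones and do not involve the cluster diameter. We also make explicit a mild condition on the cluster sizes, which the original statements omit, and show that these statements fail for unrestricted sizes.

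## I. Introduction

In nonparametric hypothesis testing, the hypotheses are known only through training data. Li *et al.* [1] asked how many hypotheses can be told apart from $n$ samples when each hypothesis is a cluster of distributions. Guided by channel coding, they considered $M=2^{nD}$ clusters, with diameters below $D_I$ and mutual distances above $D_O$. Their main results [1, Theorems 1 and 2] are the error bounds

$$P_e\le 2^{nD}\exp\Big(-\frac{n(D_O-D_I)^2}{96\mathcal K^2}\Big)\tag{1}$$

for the MMD-based test with a kernel bounded by $\mathcal K$, and

$$P_e\le 6\cdot 2^{nD}\exp\Big(-\frac{n(D_O-D_I)^2}{8}\Big)\tag{2}$$

for the KS-based test, together with the corresponding achievable rates $D$.

This paper derives both results from the fact that reordering independent and identically distributed (i.i.d.) samples does not change their law.

### A. Main Contributions

- **MMD-based test.** We write the difference of two MMD estimates as an average of copies of one bounded i.i.d. sum, and bound its exponential moment directly. This removes the three-case sensitivity analysis of [1], McDiarmid's inequality, and the martingale argument behind that inequality.
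- **KS-based test.** We compare the test sequence with the training sequence of its own distribution. A ratio of two binomial coefficients then takes the place of Massart's theorem, and the bound on achievable rates improves by a factor of at least eight.
- **Cluster sizes.** The union bound for either test runs over training sequences, whereas (1) and (2) count only clusters. We prove (1) and (2) as printed whenever the average cluster size is at most $M^{7/9}$. For large $n$ this covers all bounded or subexponential sizes. For arbitrary sizes we prove them with the number of training sequences in place of $2^{nD}$, and show that a correction is necessary.

### B. Related Work

**Classification and clustering of sequences:** The proofs in [1] invoke the inequalities of McDiarmid [2] and Massart [3]. Similar bounds for clustering, with all sequences counted, appear in [4]. Zhu and Zhou [5] extend the MMD analysis to sequential and two-phase tests, and allow the test distribution to differ from the training distributions. Their analysis also uses McDiarmid's inequality, as do the recent studies [6], [7] of outlier detection and sequence matching.

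**U-statistics:** The device of averaging an i.i.d. sum over permutations is due to Hoeffding [8, Sec. 5]. The elementary exponential-moment estimates that we reprove are also found in [8]. The closest use for the MMD is by Gretton *et al.* [9, Theorem 10], who apply Hoeffding's U-statistic bound to a single paired estimator. We apply the averaging to the three-sample difference that determines the decision. The device is classical, and our contribution is its use here.

**Empirical distribution functions:** The reflection argument for two samples of equal size is due to Gnedenko and Korolyuk [10]. We combine it with a threshold argument familiar from channel coding [11]. Reeve [12] gave a short proof of Massart's inequality using a reverse martingale and a minimax lemma. Our main proofs need neither. For the extension in Section III-D we use a volume comparison, which recasts Reeve's martingale at one fixed value of its parameter.

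## II. Problem Formulation

We use the model of [1, Sec. II-A]. There are $M=2^{nD}$ clusters $\mathcal P_1,\dots,\mathcal P_M$ of unknown distributions, and $\mathcal P_m$ has $M_m$ members. Every member supplies one training sequence of $n\ge2$ i.i.d. real samples. One member also supplies a test sequence $\mathbf y$ of $n$ i.i.d. samples. All sequences are independent. We write

$$N=\sum_{m=1}^M M_m,\qquad L=N/M$$

for the number of training sequences and the average cluster size.

For the discrepancy $d$ in use, there are constants $0\le D_I<D_O$ such that

$$d(p,p')\le D_I\ \text{ within a cluster},\qquad d(p,q)>D_O\ \text{ across clusters}.\tag{3}$$

The separation assumption of [1] is stated in the limit, and gives (3) for all sufficiently large $n$. Our bounds hold at every $n$ for which (3) holds.

Each test returns the cluster of the training sequence nearest to $\mathbf y$, with ties broken arbitrarily. The probability that this cluster is wrong is denoted by $P_e$. We bound it for each fixed distribution of $\mathbf y$, so the bounds hold under every prior. A *discrimination rate* $D>0$ is *achievable* if $P_e\to0$ as $n\to\infty$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

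## III. Main Results

### A. MMD-Based Test

Let $k$ be a reproducing kernel with $0\le k\le\mathcal K$, and let $\mu_p=\int k(\cdot,x)\,dp(x)$. As in the proof of [1, Theorem 1], the discrepancy in (3) is

$$\mathrm{MMD}^2(p,q)=\|\mu_p-\mu_q\|_{\mathcal H}^2=\mathbb E_{p\otimes p}k+\mathbb E_{q\otimes q}k-2\,\mathbb E_{p\otimes q}k .$$

The test minimizes, over the training sequences $\mathbf x$, the unbiased estimate

$$\mathrm{MMD}^2(\mathbf x,\mathbf y)=\frac{\sum_{i\ne l}k(x_i,x_l)}{n(n-1)}+\frac{\sum_{i\ne l}k(y_i,y_l)}{n(n-1)}-\frac{2\sum_{i,l}k(x_i,y_l)}{n^2}.\tag{4}$$

**Theorem 1.** *Under (3), the MMD-based test satisfies*

$$P_e\le N\exp\Big(-\frac{nD_O^2}{54\mathcal K^2}\Big).$$

The proof is given in Appendix A.

**Corollary 1** (Theorem 1 of [1]). *If $L\le M^{7/9}$, then (1) holds. If $\ln L=o(n)$, then every rate below $\frac{\log e}{54\mathcal K^2}D_O^2$ is achievable. In particular, so is $D=\frac{\log e}{96\mathcal K^2}(D_O-D_I)^2$.*

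*Proof.* Write the right side of (1) as $M\eta$. We may assume $M\eta<1$. Since $96/54=16/9$, Theorem 1 gives $P_e\le ML\eta^{16/9}\le(M\eta)^{16/9}\le M\eta$. The statement on rates follows from Theorem 1 with $N=2^{nD+o(n)}$. ∎

### B. Kolmogorov-Smirnov Test

Let $F_p$ be the distribution function of $p$, and let $F_{\mathbf x}$ be the empirical distribution function of $\mathbf x$. The discrepancy in (3) is now $\sup_a|F_p(a)-F_q(a)|$, and the test minimizes

$$D_{KS}(\mathbf x,\mathbf y)=\sup_a|F_{\mathbf x}(a)-F_{\mathbf y}(a)|.$$

The distributions need not be continuous.

**Theorem 2.** *Under (3), for every $\tau\in(0,D_O)$, the KS-based test satisfies*

$$P_e\le 2e^{-n\tau^2/2}+Ne^{-n(D_O-\tau)^2}.$$

The proof is given in Appendix B.

**Corollary 2** (Theorem 2 of [1]). *If $L\le M$, then (2) holds. If $\ln L=o(n)$, then every rate below $D_O^2\log e$ is achievable. In particular, so is $D=\frac{\log e}{8}(D_O-D_I)^2$.*

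*Proof.* Write the right side of (2) as $6M\eta$. We may assume $M\eta<1$. With $\tau=D_O/2$, Theorem 2 gives $P_e\le2\eta+(M\eta)^2\le3M\eta$. For the statement on rates, fix $\tau$ so small that $(D_O-\tau)^2\log e>D$. ∎

### C. Role of the Cluster Sizes

For arbitrary cluster sizes, Theorems 1 and 2 imply (1) and (2) with $N$ in place of $2^{nD}$. This is also what the pairwise estimates of [1] yield once every term of the union bound is counted. The dependence on the cluster sizes cannot be dropped altogether.

**Remark 1.** *Let $D_I=0.1$, $D_O=0.4$ and $\mathcal K=1$. For every $D>0$, there are a kernel and equiprobable clusters satisfying (3), with $L\le5^n$, for which both tests have $\liminf_n P_e\ge1/2$. For small $D$ the right sides of (1) and (2) tend to zero, so these bounds are false for unrestricted cluster sizes.*

The construction is given in Appendix C.

### D. Unseen Test Distributions and Unequal Lengths

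The diameter $D_I$ is absent from Theorems 1 and 2 because, in the model of [1], the distribution of $\mathbf y$ has a training sequence of its own. The following extension removes this feature, as in [5]. It also allows unequal lengths, as in [1, Sec. III-D]. None of the results above depends on it.

**Proposition 1.** *Assume (3) and put $\delta=D_O-D_I$. Suppose that there are $N$ training sequences, at least one of which comes from the cluster of $\mathbf y$, and that all sequences have length at least $n\ge2$. Then the MMD-based and KS-based tests satisfy, respectively,*

$$P_e\le Ne^{-n\delta^2/(54\mathcal K^2)}\qquad\text{and}\qquad P_e\le4e^{-n\delta^2/8}+Ne^{-4n\delta^2/25}.$$

The proof is given in Appendix D.

## IV. Conclusion

The discrimination rates of [1] can be established without martingales or empirical process inequalities. Averaging over orderings handles the MMD-based test, and counting orderings handles the KS-based test. Both arguments leave enough room in the exponents to absorb the cluster sizes omitted from the original bounds, provided that their average is at most $M^{7/9}$. We do not claim that the new constants are optimal.

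## Appendix

In Appendices A and B, $p$ is the distribution of $\mathbf y$, and $\mathbf x$ is the training sequence of $p$. The symbol $\mathbf z$ denotes a training sequence whose distribution $q$ lies in another cluster. There are fewer than $N$ choices of $\mathbf z$.

### A. Proof of Theorem 1

An error requires that, for some $\mathbf z$,

$$\Delta:=\mathrm{MMD}^2(\mathbf z,\mathbf y)-\mathrm{MMD}^2(\mathbf x,\mathbf y)\le0 .$$

Fix $\mathbf z$. Let $r=\lfloor n/2\rfloor\ge n/3$ and $S=h_1+\dots+h_r$, where

$$h_j=\frac{k(z_{2j-1},z_{2j})-2k(z_{2j},y_j)-k(x_{2j-1},x_{2j})+2k(x_{2j},y_j)}{3\mathcal K}.$$

The $h_j$ use disjoint samples, so they are i.i.d. They lie in $[-1,1]$, and their mean is $\theta=\mathrm{MMD}^2(p,q)/(3\mathcal K)$, which satisfies $D_O/(3\mathcal K)<\theta\le2/3$.

Let $\pi$ range over the $(n!)^3$ ways of reordering $\mathbf x$, $\mathbf y$ and $\mathbf z$ separately. Let $S_\pi$ be $S$ computed from the reordered sequences, so that each $S_\pi$ has the law of $S$. Averaging over $\pi$ turns each of the four kernel terms of $h_j$ into the corresponding term of (4). The term of (4) that involves only $\mathbf y$ cancels in $\Delta$. Hence

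$$\operatorname{avg}_\pi S_\pi=\frac{r\Delta}{3\mathcal K}.$$

Choose $\lambda>0$ with $\tanh\lambda=\theta$. By convexity of the exponential,

$$P(\Delta\le0)\le\mathbb E\,e^{-\lambda\operatorname{avg}_\pi S_\pi}\le\operatorname{avg}_\pi\mathbb E\,e^{-\lambda S_\pi}=\big(\mathbb E\,e^{-\lambda h_1}\big)^r .$$

Convexity also gives $e^{-\lambda h}\le\cosh\lambda-h\sinh\lambda$ for $h\in[-1,1]$. Therefore $\mathbb E\,e^{-\lambda h_1}\le\cosh\lambda-\theta\sinh\lambda=\sqrt{1-\theta^2}$, and

$$P(\Delta\le0)\le(1-\theta^2)^{r/2}\le e^{-n\theta^2/6}\le\exp\Big(-\frac{nD_O^2}{54\mathcal K^2}\Big).$$

Summing over $\mathbf z$ proves the theorem. ∎

### B. Proof of Theorem 2

The test is correct if $D_{KS}(\mathbf x,\mathbf y)\le\tau<D_{KS}(\mathbf z,\mathbf y)$ for every $\mathbf z$. It therefore suffices to prove (5) and (6) below.

*The sequence $\mathbf x$ is close to $\mathbf y$.* Sort the $2n$ samples of $\mathbf x$ and $\mathbf y$ together, breaking ties uniformly at random. Step up for each sample of $\mathbf x$ and down for each sample of $\mathbf y$. The samples are i.i.d., so the resulting path is uniform among the $\binom{2n}{n}$ paths from height $0$ to height $0$. Every value of $n(F_{\mathbf x}-F_{\mathbf y})$ is a height visited by this path.

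Put $\ell=\lceil n\tau\rceil$, so that $1\le\ell\le n$. Reflection after the first visit to height $\ell$ maps the paths that reach $\ell$ bijectively onto the paths from $0$ to $2\ell$. The same count applies to height $-\ell$. Thus

$$P\big(D_{KS}(\mathbf x,\mathbf y)>\tau\big)\le2\,\frac{\binom{2n}{n+\ell}}{\binom{2n}{n}}=2\prod_{j=1}^{\ell}\Big(1-\frac{\ell}{n+j}\Big)\le2e^{-\ell^2/(2n)}\le2e^{-n\tau^2/2}.\tag{5}$$

*Each $\mathbf z$ is far from $\mathbf y$.* By (3), we can fix a point $a$ and a sign so that $T=\pm(F_{\mathbf z}(a)-F_{\mathbf y}(a))$ has mean at least $D_O$. For an indicator $B$ and real $s$, we have $\ln\mathbb E\,e^{s(B-\mathbb EB)}\le s^2/8$. Indeed, the left side and its derivative vanish at $s=0$, and its second derivative has the form $w(1-w)\le1/4$.

Put $t=D_O-\tau$, and apply this estimate with $s=\pm2t$ to the $2n$ independent indicators in $nT$. We obtain

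$$P\big(D_{KS}(\mathbf z,\mathbf y)\le\tau\big)\le P(T\le\tau)\le\mathbb E\,e^{2nt(\tau-T)}\le e^{-2nt^2}e^{nt^2}=e^{-n(D_O-\tau)^2}.\tag{6}$$

This proves the theorem. ∎

### C. Proof of Remark 1

Take $k(u,v)=\mathbf 1\{u=v\}$ and round $M$ to an even integer. For $1\le j\le M/2$, both $\mathcal P_{2j-1}$ and $\mathcal P_{2j}$ consist of distributions on $\{2j-1,2j\}$:

- $\mathcal P_{2j-1}$ has one member, whose mass at $2j$ is $1/4$;
- $\mathcal P_{2j}$ has $5^n$ distinct members, whose masses at $2j$ lie in $[0.7,0.75]$.

On a common support, masses $b$ and $b'$ give KS distance $|b-b'|$ and squared MMD $2(b-b')^2$. On different supports, both discrepancies are at least $1$. Hence (3) holds for both.

Let $\mathbf y$ come from $\mathcal P_{2j-1}$. Each word in $\{2j-1,2j\}^n$ has probability at least $4^{-n}$ under each member of $\mathcal P_{2j}$. So, except with probability at most $2^n\exp(-(5/4)^n)$, every such word occurs as a training sequence of $\mathcal P_{2j}$.

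Given $\mathbf y$, the empirical discrepancy between such a word and $\mathbf y$ depends only on the number $c$ of entries of the word that equal $2j$. It is minimized by one value of $c$ for the KS distance. It is minimized by at most two values for the MMD, because (4) is a strictly convex quadratic in $c$.

For the only training sequence of the correct cluster, $c$ is $\mathrm{Binomial}(n,1/4)$ and independent of $\mathbf y$. It is therefore a minimizer with probability $O(n^{-1/2})$. Consequently, with probability tending to one, a sequence of a wrong cluster is strictly nearer to $\mathbf y$. This holds uniformly over half of the hypotheses. ∎

### D. Proof of Proposition 1

Now let $\mathbf x$ be any training sequence from the cluster of $\mathbf y$, and let $p'$ be its distribution. In Appendix A, the mean of $h_j$ becomes

$$\theta=\frac{\mathrm{MMD}^2(q,p)-\mathrm{MMD}^2(p',p)}{3\mathcal K}>\frac{\delta}{3\mathcal K}.$$

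The rest of that proof is unchanged when $\pi$ ranges over all reorderings of the three sequences, whatever their lengths. This gives the MMD bound. For the KS bound, the following lemma replaces the reflection.

**Lemma 1.** *If $\mathbf x$ consists of $n$ i.i.d. samples with distribution function $F$, then for every $\epsilon>0$,*

$$P\Big(\sup_a|F_{\mathbf x}(a)-F(a)|>\epsilon\Big)\le2\big((1+2\epsilon)e^{-2\epsilon}\big)^n .$$

*Proof.* Write $x_i=F^{-1}(u_i)$ with $\mathbf u$ uniform on $[0,1]^n$, so that $F_{\mathbf x}=F_{\mathbf u}\circ F$. By the symmetry $u_i\mapsto1-u_i$, it suffices to prove the bound, without the factor 2, for the event $E$ that $F_{\mathbf u}(t)>t+\epsilon$ for some $t\in[0,1]$.

For integers $\ell$ with $n\epsilon<\ell\le n$, put $t_\ell=\ell/n-\epsilon$. In the larger cube $[-2\epsilon,1]^n$, let $A_\ell$ be the set of points for which $\ell$ is the largest index with at least $\ell$ coordinates at most $t_\ell$. These sets are disjoint. They cover $E$, because on $E$ the index $\ell=nF_{\mathbf u}(t)$ satisfies $t<t_\ell$.

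By maximality of $\ell$, a point of $A_\ell$ has exactly $\ell$ coordinates in $[-2\epsilon,t_\ell]$. Moving these coordinates within that interval keeps the point in $A_\ell$. Hence the fraction of the volume of $A_\ell$ that lies in $[0,1]^n$ is

$$\Big(\frac{t_\ell}{t_\ell+2\epsilon}\Big)^{\ell}=\Big(\frac{1-n\epsilon/\ell}{1+n\epsilon/\ell}\Big)^{\ell}\le e^{-2n\epsilon},$$

where we used $\ln\frac{1+v}{1-v}\ge2v$ for $0\le v<1$. The volumes of the sets $A_\ell$ sum to at most $(1+2\epsilon)^n$, and the lemma follows. ∎

Take $\epsilon=0.3\delta$. The ratio $(v-\ln(1+v))/v^2=\int_0^1\frac{s\,ds}{1+vs}$ decreases in $v$, and $\delta\le1$. Therefore

$$2\epsilon-\ln(1+2\epsilon)\ge(0.6-\ln1.6)\,\delta^2>\delta^2/8 .$$

Apply Lemma 1 to $\mathbf x$ and to $\mathbf y$, each with its own length. By the triangle inequality, $D_{KS}(\mathbf x,\mathbf y)\le\tau:=D_I+0.6\delta$ except with probability at most $4e^{-n\delta^2/8}$.

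Inequality (6) remains valid, since a sequence of length $n'\ge n$ contributes at most $n'(2nt/n')^2/8\le nt^2/2$ to the logarithm of the centered exponential moment. Summing (6) over $\mathbf z$, with $D_O-\tau=0.4\delta$, completes the proof. ∎

## References

[1] Q. Li, T. Wang, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "Nonparametric composite hypothesis testing in an asymptotic regime," arXiv:1712.03296, 2017.

[2] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, pp. 148–188.

[3] P. Massart, "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[4] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "K-medoids clustering of data sequences with composite distributions," arXiv:1807.11620, 2018.

[5] L. Zhu and L. Zhou, "Exponentially consistent statistical classification of continuous sequences with distribution uncertainty," arXiv:2410.21799, 2024.

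[6] L. Zhu and L. Zhou, "Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences," arXiv:2601.19248, 2026.

[7] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[9] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, pp. 723–773, 2012.

[10] B. V. Gnedenko and V. S. Korolyuk, "On the maximum discrepancy between two empirical distributions," *Dokl. Akad. Nauk SSSR*, vol. 80, pp. 525–528, 1951.

[11] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, no. 1, pp. 6–25, 1957.

[12] H. W. J. Reeve, "A short proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality," arXiv:2403.16651, 2024.
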